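# Selecting Among Fading Sources: Static List Policies and the Trade-off Between Diversity and Freshness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sources that share a fading medium report to a destination one at a time. Admitting the source with the best channel uses the medium well but spaces the updates irregularly. Serving the sources in turn does the opposite. We study the best compromise over all causal policies, when the channels are independent across sources, IID over rounds and seen by the destination.

A *list policy* remembers only the order in which the sources were last served, and applies the same rule in every round. For rounds of equal length and any fading law, we show that every causal policy is matched by a list policy whose channels are stochastically at least as good. Its average age in a class of $m$ identical sources is larger by a factor of at most $1+1/m$, and this factor is sharp. If all sources are identical and no round is idle, the loss is at most half a round.

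For sources that all differ, with equal rounds that may be idle, we give a convex outer bound on ages and throughputs. It is tight up to a factor $1+O(p^{1/4})$ when no source takes more than a fraction $p$ of the rounds.

Finally, we consider $S$ identical sources and rounds whose length depends on the channel. List policies are within a factor $1+13/S$ of optimal for shifted Weibull transfer times of shape at least one. For Rayleigh channels we find an explicit large-$S$ expansion of the optimal age.

## 1 Introduction

Wireless schedulers have long been built around multi-user diversity. Among many sources some source usually has a good channel, and the scheduler admits that one [2]. Monitoring applications ask for something else. Their measure is the age of information (AoI), the time since the newest delivered packet was generated [3]. The average age (AAoI) is small when the updates of each source are evenly spaced, and good channels do not arrive evenly.

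In [1] Kavitha, Altman and Saha ask which packets an update system should drop. For one source they find that static rules are optimal, or nearly so, within a class of Markov policies. For several sources they study a CSMA protocol that admits the strongest request and so drops the packets that meet bad channels. They observe numerically that, for small capture thresholds, its equilibrium is close to the best choice of attempt probabilities. That comparison is among rules that ignore the ages. It leaves open what the true optimum is, and whether any static rule comes close to it.

Several works address parts of this question. When the channel is not seen in advance, serving the oldest source is optimal in symmetric systems [4, 5]. In [6] the authors consider observed on/off channels and obtain a constant-factor guarantee. The closest work is [7], where age-independent randomized policies are shown to be within a factor two of optimal on a fading multiple access channel with power constraints. A single-user throughput version is in [8]. In [9] the authors obtain an asymptotically optimal policy by requiring the bandwidth constraint only on average. That method needs the number of simultaneous transmissions to grow with the network. With one transmission per round it overlooks the fact that good channels of different sources often occur together.

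We assume throughout that the channels are independent across sources, IID over rounds and observed. We prove the following.

- **Rounds of equal length, any fading law.** A static rule that knows only the *order* of the ages can use channels as good as those of any causal policy. It loses a factor of at most $1+1/m$ in the age of a class of $m$ identical sources, and this is sharp (Theorem 1). The case $m=1$ is the known factor two. For $S$ identical sources and no idle rounds, a concave program in $S$ variables gives the optimal cost to within $1/2$, while the age itself exceeds $S/2$ (Theorem 2).
- **Rounds of equal length, no symmetry.** When idle rounds are allowed, one family of convex inequalities describes the attainable ages and throughputs. The error vanishes with the largest share of rounds given to a source (Theorem 3).
- **Rounds of variable length, identical sources.** List policies are within $1+13/S$ of optimal for shifted Weibull transfer times of shape at least one (Theorem 4). For the Rayleigh model of [1] we expand the optimal AAoI as $S\to\infty$ (Theorem 5). It is asymptotically half that of the best age-independent rule.

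The main step is an exact inequality. The probability that no source has a good enough channel is a convex function of the number of sources at each age. Hence a policy gains nothing from fluctuations of the age profile, and a list holds such a profile fixed. The test for feasible selection probabilities that we use is of the type introduced by Border for auctions [10], and we derive it from Strassen's theorem [11]. The dynamics of the list are those of the classical LRU stack model [12].

Section 2 describes the system and the list policies. Sections 3 and 4 treat rounds of equal length, and Section 5 rounds of variable length. Proofs not given in the text are in Appendix A.

**Notation.** Round and class indices are dropped when they are clear. We write $x^+=\max(x,0)$, and $\gamma$ is Euler's constant.

## 2 System with fading channels, fresh updates

There are $S$ sources and one destination. Round $k$ starts at time $R_k$ and has length $T_k>0$, with $R_1=0$. Every source has a fresh packet at the start of every round.

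The channel of source $s$ in round $k$ is described by a variable $X_{s,k}$, and **smaller values are better**. These variables are independent standard exponentials. This does not restrict the fading laws, because every real distribution is that of a monotone function of an exponential variable.

The destination sees all channels of the round and selects one source. If idle rounds are allowed, it may select none. The selected packet is delivered at the end of the round and the others are dropped. A *causal policy* may use the past, the current channels and independent randomization. Let $\mathcal F_k$ be the history before the channels of round $k$ are seen. This is the saturated model of [1, Section 5] when the destination hears every request, except that packets have no age before their round.

The sources are partitioned into *classes*. Within a class, the rate, energy or transfer time is the same function of $X$. The length of a round is a function of the class and channel selected, and idle rounds have a fixed length.

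*Age of information.* The age of source $s$ at the start of round $k$ satisfies
$$G_{s,1}=0,\qquad G_{s,k+1}=T_k+G_{s,k}\,1_{\{s\text{ is not selected in round }k\}}.$$
During round $k$ the age is $G_s(t)=G_{s,k}+t-R_k$. For a class $\mathcal C$ of $m$ sources put
$$\bar a_K=\frac{E\int_0^{R_{K+1}}\frac1m\sum_{s\in\mathcal C}G_s(t)\,dt}{E[R_{K+1}]},\qquad \bar a=\liminf_{K\to\infty}\bar a_K,$$
with $\bar a_K=\infty$ if the denominator is infinite. When $T_k\equiv1$ we sample the age at the ends of rounds, as is usual in slotted systems:
$$\bar b_K=\frac1{Km}\sum_{k=2}^{K+1}\sum_{s\in\mathcal C}E[G_{s,k}].$$

### 2.1 List policies

Each class keeps its sources in a list, from the oldest (position 1) to the newest (position $m$). A *rule* is a fixed, possibly randomized, map from the channels, read in list order, to a position or to "idle". The selected source moves to the end of its list. A *list policy* applies one rule in every round.

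The selected position $J$, its channel and the round length are then IID over rounds. Put $\tau=E[T]$. For a given class, let $y_j$ be the probability of selecting position $j$, and let $Y_j=y_1+\dots+y_j$.

Let $G_{(j)}$ be the age at position $j$, with $G_{(m+1)}=0$. One round replaces $G_{(j)}$ by $T+G_{(j+1)}$ if one of the first $j$ positions is selected, and by $T+G_{(j)}$ otherwise. The means therefore evolve as
$$E[G_{(j)}]\ \mapsto\ \tau+Y_jE[G_{(j+1)}]+(1-Y_j)E[G_{(j)}].$$
If $Y_1>0$ they converge to $\tau\sum_{i\ge j}1/Y_i$. A round that starts at age $G$ adds the area $TG+T^2/2$, and $T$ is independent of $G$. Thus
$$\bar a=\tau A+\frac{E[T^2]}{2\tau},\qquad\text{where } A:=\frac1m\sum_{j=1}^m\frac j{Y_j}.\tag{1}$$
For unit rounds, $\bar b_K\to A$. Table 1 gives three examples with a single class.

**Table 1: Some list policies for $S$ identical sources**

| Rule | $Y_j$ | $A$ | Selected channel |
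|---|---|---|---|
| Best channel | $j/S$ | $S$ | best of $S$ |
| Oldest source | $1$ | $(S+1)/2$ | typical |
| Best of the $r$ oldest | $\min(j/r,1)$ | $\frac{S+1}2+\frac{r(r-1)}{2S}$ | best of $r$ |

A rule is a measurable function with values in a simplex. The set of rules is therefore convex and sequentially weak-\* compact. Each $Y_j$, and the mean of any integrable function of the selected channel, is linear and continuous on this set.

## 3 Controlled selection: rounds of equal length

We first turn an arbitrary policy into a list policy. Sections 3.1 and 3.2 allow rounds of any length, since they are used again in Section 5.

### 3.1 Feasible selections

The first lemma says which selections can be made from one set of channels.

**Lemma 1.** *Let $(X_j)$ be finitely many independent standard exponentials. Let $\xi$ be a random element that is either "idle" or a pair $(J,X')$, where $J$ is an index and $X'\ge0$. Suppose that for all thresholds $x_j\ge0$,*
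$$P(\xi\ne\text{idle},\ X'\le x_J)\le1-e^{-\sum_jx_j}.\tag{2}$$
*Then $\xi$ and $(X_j)$ can be coupled so that $X_J\le X'$ whenever $\xi\neq$ idle.* ∎

The conditional law of $\xi$ given $(X_j)$ is then a rule whose channel is at least as good as $X'$. The second lemma compares a list with a continuum of positions.

**Lemma 2.** *If $\omega$ is positive, continuous, convex and nonincreasing on $(0,m]$, then*
$$\sum_{j=1}^m j\,\omega(j)\le\int_0^m u\,\omega(u)\,du+\frac m2\,\omega(m).\qquad\blacksquare$$

### 3.2 Analysis of an arbitrary policy

Fix a causal policy and a horizon $K$ with $\bar\tau:=E[R_{K+1}]/K<\infty$. Give round $k$ the weight
$$W_k=E[T_k\mid\mathcal F_k]/\bar\tau .$$
Let $\bar P$ and $\bar E$ refer to a round drawn uniformly from $1,\dots,K$, and let $X$ be the selected channel. Then $\bar E[W]=1$. For unit rounds, $W=\bar\tau=1$.

**Lemma 3.** *There is a list policy such that the following hold for every class $\mathcal C$, of size $m$.*

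*(i) For every $x$, with equality at $x=\infty$,*
$$P_{\rm list}(\mathcal C\text{ is selected},\,X\le x)\ \ge\ \bar P(\mathcal C\text{ is selected},\,X/W\le x).$$

*(ii) With $a=\bar a_K$, and for unit rounds also with $a=\bar b_K$,*
$$\frac{\bar\tau}m\sum_{j=1}^m\frac j{Y_j+m/K}\ \le\ a+\frac{\bar\tau}{2(Y_m+m/K)}\ \le\ \Big(1+\frac1m\Big)a.$$

*Proof. Virtual positions.* For each class define two measures on ages:
$$n(B)=\bar E\big[W\,\#\{s\in\mathcal C:G_s\in B\}\big],$$
$$\mu(B)=\bar P(\text{a source of }\mathcal C\text{ with age in }B\text{ is selected}).$$
Ages are taken at the start of the round. The measure $n$ has mass $m$. Since $W>0$, the density $h=d\mu/dn$ exists.

Sort the ages by decreasing $h$. That is, for an age $z$ and $v\in[0,1]$, put
$$U(z,v)=n\{h>h(z)\}+v\,n\{h=h(z)\}.$$
This map sends $n(dz)\,dv$ to Lebesgue measure on $[0,m]$. Also $h(z)=h^*(U(z,v))$ almost everywhere, where $h^*$ is the nonincreasing rearrangement of $h$. The function $Y(u)=\int_0^uh^*$ is concave and nondecreasing, and
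$$\mu(B)\le Y(n(B))\quad\text{for every set }B\text{ of ages}.\tag{3}$$

Draw an independent uniform variable $V$ and give source $s$ the *virtual position* $j(s)=\lceil U(G_s,V)\rceil$ in its class. Several sources may share a virtual position. However, for every position $j$,
$$\bar E\big[W\,\#\{s\in\mathcal C:j(s)=j\}\big]=1.\tag{4}$$
A source of $\mathcal C$ with virtual position at most $j$ is selected with probability $Y(j)$.

*Channels.* Take a threshold $x_j$ for each position of each class. Given the round index, the history and $V$, the channels are independent exponentials. The probability that *some* source has $X_s\le Wx_{j(s)}$ is therefore
$$\bar E\Big[1-\exp\Big(-W\sum_sx_{j(s)}\Big)\Big]\le1-\exp\Big(-\sum_jx_j\Big),\tag{5}$$
by Jensen's inequality and (4). So the virtual position of the selected source and the value $X/W$ satisfy (2). Lemma 1 gives a rule for which (i) holds and $Y_j=Y(j)$.

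*Ages.* For each $s\in\mathcal C$, cut $[0,R_{K+1}]$ at the starts of the rounds in which $s$ is selected. Every piece but the last has length equal to the age of $s$ at the selection that ends it. Summing over the pieces of all sources of $\mathcal C$, put
$$Q(z)=\frac1{K\bar\tau}E\sum_{\rm pieces}(\text{length}-z)^+ .$$
The function $Q$ is absolutely continuous and falls from $Q(0)=m$ to $0$. Write $N(z)=n((z,\infty))$ and $\tilde Y=Y+m/K$. There are $m$ last pieces, so by (3),
$$-\bar\tau\,Q'(z)\le\mu((z,\infty))+m/K\le\tilde Y(N(z)).\tag{6}$$

Let $M(z)$ be the average number of sources of $\mathcal C$ with age above $z$, averaged in the same way as $a$. Then $M\le m$ and $\int_0^\infty M=ma$. We claim that $M\ge\max(N,Q)$.

- For $a=\bar a_K$: the age $G_s(t)$ is at least its value at the start of the round, which gives $M\ge N$. It is also at least the time since the current piece began, which gives $M\ge Q$.
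- For $a=\bar b_K$: we have $M\ge N$ because $G_{s,1}=0$. A piece of length $\ell$ contributes the sampled ages $1,\dots,\ell$, of which at least $(\ell-z)^+$ exceed $z$. This gives $M\ge Q$.

The function $r(u)=u/\tilde Y(u)$ is nondecreasing, because $\tilde Y$ is concave and positive. Using (6),
$$M=r(M)\,\tilde Y(M)\ \ge\ r(Q)\,\tilde Y(N)\ \ge\ -\bar\tau\,r(Q)\,Q'.$$
Integrating over $z$ gives
$$ma\ \ge\ \bar\tau\int_0^m\frac{u\,du}{\tilde Y(u)}\ \ge\ \frac{\bar\tau m^2}{2\tilde Y(m)}.$$
Lemma 2, applied to the convex function $\omega=1/\tilde Y$, now yields (ii). ∎

### 3.3 List policies are almost optimal

Let $T_k\equiv1$. Let $F_K(x)$ be the expected fraction of the first $K$ rounds in which a given class is selected with $X\le x$. A policy *attains* $(\bar b_{\mathcal C},F_{\mathcal C})_{\mathcal C}$ if, along one sequence of horizons, $\bar b_K\to\bar b_{\mathcal C}<\infty$ and $F_K\to F_{\mathcal C}$ pointwise for every class. We write $\rho_{\mathcal C}=F_{\mathcal C}(\infty)$.

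The density of $F_K$ is at most $me^{-x}$. Hence any sequence of horizons with bounded ages has such a subsequence, and averages of integrable functions of the selected channel converge along it.

**Theorem 1.** *Suppose rounds have unit length and a causal policy attains $(\bar b_{\mathcal C},F_{\mathcal C})_{\mathcal C}$. Then there is one list policy which, for every class $\mathcal C$ of size $m_{\mathcal C}$,*

- *selects the class in the same fraction $\rho_{\mathcal C}$ of the rounds;*
- *has a channel distribution $F^{\rm list}_{\mathcal C}\ge F_{\mathcal C}$;*
- *has average age*
$$A_{\mathcal C}\le\bar b_{\mathcal C}+\frac1{2\rho_{\mathcal C}}\le\Big(1+\frac1{m_{\mathcal C}}\Big)\bar b_{\mathcal C}.$$

*For no $m$ can the factor $1+1/m$ in this statement be reduced.* ∎

Thus the list policy gives each class at least as much throughput and costs it no more energy. This holds at once for all rate and energy functions that are monotone in the channel.

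### 3.4 Optimal list policy

Take one class, unit rounds and no idling. Let $c(x)$ be the cost of using channel $x$, where $c$ is nondecreasing and $E|c(X_{1,1})|<\infty$. It may be an energy, or the negative of a rate. Consider
$$\mathrm{OPT}=\inf_{\text{causal policies}}\ \liminf_{K\to\infty}\Big(\bar b_K+\int c\,dF_K\Big).$$
This is a Markov decision problem whose state is the vector of all $S$ ages. Define the concave program
$$\mathcal V=\max_{z\in[0,\infty)^S}\Big\{2\sum_{j=1}^S\sqrt{\frac{jz_j}S}+E\min_{j}\Big(c(X_j)-\sum_{i\ge j}z_i\Big)\Big\}.$$

**Theorem 2.** *For every $S$ and every such $c$,*
$$\mathcal V-\tfrac12\le\mathrm{OPT}\le\mathcal V.$$
*The cost $\mathcal V$ is attained by a list policy that always selects a position minimizing $c(X_j)-\beta_j$. Its bonuses are the constants $\beta_j=\frac1S\sum_{i\ge j}i/Y_i^2$.* ∎

The best-channel rule of [1] thus needs one change: a fixed bonus for each position in the list.

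## 4 Sources with different statistics

If no two sources are alike, Theorem 1 gives only the factor two. The argument behind (5) still describes the trade-off. In this section rounds have unit length, idling is allowed, and each source is its own class.

A *plan* gives each source $s$ a probability vector $n_s$ on the ages $a=1,2,\dots$, with finite mean $b_s$, and functions $q_s(a,\cdot):[0,\infty)\to[0,1]$. Here $q_s(a,x)\,dx$ stands for the probability that $s$ is selected with channel in $dx$ when its age is $a$. With $h_s(a)=\int q_s(a,x)\,dx$, we require
$$n_s(a+1)=n_s(a)\,(1-h_s(a)),\tag{7}$$
$$\sum_{s,a}n_s(a)\int_0^\infty\big(q_s(a,x)-\theta\big)^+dx\le1-\theta+\theta\ln\theta\qquad(0<\theta\le1).\tag{8}$$

The channel distribution of the plan is $F_s(x)=\sum_an_s(a)\int_0^xq_s(a,\cdot)$, and its share of rounds is $p_s=F_s(\infty)$. By (7), $n_s(a)\le n_s(1)=p_s$, so $b_s\ge1/(2p_s)$. Letting $\theta\to0$ in (8) gives $\sum_sp_s\le1$, the usual averaged bandwidth constraint. The other values of $\theta$ account for good channels that occur together.

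In the variables $n_s$ and $n_sq_s$ the constraints are convex, and $b_s$ and $F_s$ are linear.

**Theorem 3.** *a) If a causal policy attains $(\bar b_s,F_s)_s$, then some plan has the same $F_s$ and has $b_s\le\bar b_s$ for every $s$.*

*b) For every plan and every $\epsilon\in(0,1/2]$, some causal policy attains $(\bar b_s,\hat F_s)_s$ with*
$$\bar b_s\le(1+O(\epsilon))\,b_s+O(\epsilon^{-3}),\qquad \hat F_s\ge\frac{1-O(\epsilon)}{1+p_s\epsilon^{-3}}\,F_s .$$
*The implied constants are absolute.* ∎

Suppose $\max_sp_s\le p\le1/16$ and take $\epsilon=p^{1/4}$. Since $b_s\ge 1/(2p)$, each source then gets its planned age, and its planned throughput, up to a factor $1\pm O(p^{1/4})$. The throughput may be given by any nonnegative nonincreasing function of $X$. The error does not depend on the fading laws.

## 5 Rounds of variable length

In [1] a good channel shortens the round, so diversity acts directly on the age. We now take one class of $S$ sources, and let $\bar a^*$ be the infimum of $\bar a$ over causal policies.

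### 5.1 Weibull transfer times

A policy can now choose short rounds when the ages are high. Lemma 3 accounts for this by replacing $X$ with $X/W$. For Weibull laws of shape at least one, this does not lengthen the average round.

Fix $\alpha\ge1$, $\kappa>0$ and $\delta\ge0$. Idle rounds are either forbidden, or allowed with length $\delta>0$. Let
$$\Pi=\min_{\rm rules}\tau A,$$
where $\tau$ is computed with the round length $\delta+\kappa x^{1/\alpha}$ for a selected channel $x$.

**Theorem 4.** *a) If a round that uses channel $x$ lasts at least $\delta+\kappa x^{1/\alpha}$, then $\bar a^*\ge\frac S{S+1}\,\Pi$.*

*b) If it lasts exactly $\delta+\kappa x^{1/\alpha}$, then a list policy attaining $\Pi$ has AAoI at most $(1+13/S)\,\bar a^*$.* ∎

The case $\alpha=1$ is that of exponential transfer times, with or without a control phase.

### 5.2 Rayleigh channels

As in [1], a round consists of a control phase of length one and a transfer of length
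$$f(g)=\frac C{\ln(1+\nu g)}.$$
Here $C>0$ is a constant, $\nu>0$ is the mean SNR, and the power gain $g=-\ln(1-e^{-X})$ is a standard exponential. Idle rounds, if allowed, have length one. Put
$$f_S=f(\ln S),\qquad d_S=-f'(\ln S)\sim\frac C{\ln S\,(\ln\ln S)^2}.$$

**Theorem 5.** *For fixed $C$ and $\nu$, as $S\to\infty$,*
$$\bar a^*=\frac S2\Big[1+f_S+d_S\Big(\frac12\ln\frac1{\pi d_S}+1-\gamma+o(1)\Big)\Big].$$
*List policies achieve the same expansion.* ∎

The proof shows where the constants come from. The channel gain that a schedule can collect is governed by the entropy of its update intervals, and the age by their variance. The extremal intervals are therefore Gaussian.

*Comparison with age-independent access.* Suppose the outcomes of the rounds are IID and source $s$ is served with probability $\phi_s$. This covers every vector of attempt probabilities and every capture threshold in [1].

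By (1) with $m=1$, source $s$ has AAoI at least $1/\phi_s$. Since $\sum_s\phi_s\le1$, the mean over the sources is at least $S$. The best-channel rule has AAoI $S(1+o(1))$, again by (1). So it is asymptotically best among age-independent rules, in line with the observation in [1], but its AAoI is $(2+o(1))\,\bar a^*$.

## 6 Conclusions

For independent, observed channels that are IID over rounds, we conclude the following.

- With equal rounds and identical sources, the values of the ages matter little once their order is known. Without idling they are worth at most half a round, for every fading law.
- Without symmetry, (7)–(8) describe the trade-off between age and throughput when every source has a small share of the rounds.
- With variable rounds and identical sources, list policies remain almost optimal for the Weibull and Rayleigh models of Section 5.

We have not proved a $1+O(1/S)$ guarantee for variable rounds with an arbitrary transfer law. That question remains open, as does the case of channels with memory.

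## Appendix A: Proofs

**Proof of Lemma 1.** We use Strassen's theorem [11, Theorem 11] in the following form. Take probability laws on two Polish spaces and a closed relation between the spaces. Suppose that, for each Borel set $B$ of the first space, the set of points related to $B$ has probability at least that of $B$. Then some coupling is concentrated on the relation.

Relate $(j,x)$ to the vectors with $X_j\le x$, and relate "idle" to all vectors. The condition is trivial if $B$ contains "idle". Otherwise let $x_j=\sup\{x:(j,x)\in B\}$, with $\sup\emptyset=0$. The related set contains $\{X_j<x_j\text{ for some }j\}$, which has probability $1-e^{-\sum_j x_j}$. This equals one if some $x_j$ is infinite, and otherwise it is at least $P(\xi\in B)$ by (2). ∎

**Proof of Lemma 2.** The inequality is linear in $\omega$ and is an equality for constants. The function $\omega-\omega(m)$ is a nonnegative mixture of the functions $u\mapsto(t-u)^+$ with $0<t\le m$. For $t=k+\theta$, with $k$ an integer and $0\le\theta<1$,
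$$\int_0^tu(t-u)\,du-\sum_{j\le k}j(t-j)=\frac{k(1-3\theta+3\theta^2)+\theta^3}6\ge0.\qquad\blacksquare$$

**Proof of Theorem 1.** Apply Lemma 3 with $W=\bar\tau=1$ and $a=\bar b_K$ along the given horizons. Pass to a subsequence on which the rules converge weak-\*. The $Y_j$ and the channel distributions then converge. The sums in (ii) stay bounded, so $Y_1>0$ in the limit. The limits of (i) and (ii) are the three assertions.

For sharpness, serve a class of $m$ sources in turn, using every $d$-th round. Leave the other rounds idle or give them to another class. Then $\rho=1/d$ and $\bar b=(md+1)/2$. A list policy with the same $\rho$ has $Y_j\le1/d$, so $A\ge(m+1)d/2$. The ratio of this bound to $\bar b$ tends to $1+1/m$ as $d\to\infty$. ∎

**Proof of Theorem 2.** The cost $A+E[c(X_J)]$ of a rule is lower semicontinuous and finite for some rule. So it has a minimizer, and the minimizer has $Y_1>0$.

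For any rule and any $z\ge0$,
$$\frac j{SY_j}\ge2\sqrt{\frac{jz_j}S}-z_jY_j,\qquad \sum_jz_jY_j=E\sum_{i\ge J}z_i .$$
Hence every rule costs at least $\mathcal V$.

At the minimizer take $z_j=j/(SY_j^2)$, which makes the first relation an equality. Differentiate the cost along the segment towards any other rule. This shows that the minimizer also minimizes the linear functional $E[c(X_J)-\beta_J]$, with the $\beta_j$ held fixed. It therefore selects a position minimizing $c(X_j)-\beta_j$ almost surely, and its cost equals $\mathcal V$. In particular $\mathrm{OPT}\le\mathcal V$.

Now take any policy of finite cost. Choose horizons that realize its lower limit and along which it attains some $(\bar b,F)$. Theorem 1 with $\rho=1$ gives a rule whose cost is at most $\bar b+\frac12+\int c\,dF$. Thus $\mathcal V\le\mathrm{OPT}+\frac12$. ∎

**Proof of Theorem 3a.** Consider a uniform round among the first $K$. Let $n_s^K(a)$ be the probability that $s$ starts it with age $a$. Let $e_s^K(a,x)\le n^K_s(a)e^{-x}$ be the density of the event that, in addition, $s$ is selected with channel $x$.

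Pass to a subsequence along which $n_s^K(a)\to n_s(a)$ and $e_s^K(a,\cdot)$ converges weakly in $L^1$, for all $s$ and $a$. Write the latter limit as $n_s(a)q_s(a,\cdot)$, with $0\le q_s\le1$ and with $q_s=0$ where $n_s(a)=0$.

The mean ages are bounded, so no mass escapes. Thus $n_s$ is a probability vector on $a\ge1$, its mean is at most $\bar b_s$, and the channel distribution is $F_s$. Equation (7) holds at horizon $K$ up to an error $1/K$, so it holds in the limit.

Take Borel sets $B_{s,a}$ of finite length, only finitely many of them nonempty. A standard exponential lies in $B$ with probability at most $1-e^{-|B|}$. The argument of (5), followed by the limit $K\to\infty$, gives
$$\sum_{s,a}n_s(a)\int_{B_{s,a}}q_s(a,x)\,dx\le1-e^{-t},\qquad t=\sum_{s,a}n_s(a)|B_{s,a}|.$$
Choose $B_{s,a}=\{q_s(a,\cdot)>\theta\}$ for $a\le a_0$, and subtract $\theta t$ from both sides. Since $1-e^{-t}-\theta t\le1-\theta+\theta\ln\theta$, letting $a_0\to\infty$ gives (8). ∎

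**Proof of Theorem 3b.** Put $\eta=\epsilon^3$. The policy simulates an auxiliary continuous clock.

*Step 1: independent chains.* Give each source a Markov chain on its ages, run on this clock. In state $a$ it waits an exponential time of mean $D(a)=1+h_s(a)/\eta$. It then *resets* to state 1 with probability $h_s(a)$, and otherwise moves to $a+1$. Resets carry a mark $x$ and occur with intensity $\tilde q_s(a,x)=q_s(a,x)/D(a)$. The total reset rate in any state is at most $\eta$.

The stationary law is $n_s(a)D(a)/(1+p_s/\eta)$. Take the chains stationary and independent. Resets of $s$ with mark at most $x$ then occur at rate $F_s(x)/(1+p_s/\eta)$.

The time between resets is $L=L_1+L_2/\eta$, where
$$L_1=\sum_{a\le\ell}\mathcal E_a,\qquad L_2=\sum_{a\le\ell}h_s(a)\mathcal E_a .$$
Here the $\mathcal E_a$ are standard exponentials, independent of each other and of $\ell$, and $P(\ell\ge a)=n_s(a)/p_s$. So $E[L_1]=1/p_s$ and $E[L_1^2]=E[\ell(\ell+1)]=2b_s/p_s$. The variable $L_2$ is the reset rate integrated up to the reset, and is therefore a standard exponential. By the Minkowski and Cauchy–Schwarz inequalities, the mean clock time since the last reset is
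$$\frac{E[L^2]}{2E[L]}\le\frac{E[L_1^2]}{2E[L_1]}+\frac{E[L_2^2]}{2\eta E[L_2]}=b_s+\frac1\eta.\tag{9}$$

*Step 2: most states are feasible.* For a joint state $(a_s)$ and $0\le\theta<1$, put
$$Z_s(\theta)=\frac1{1-\theta}\int(\tilde q_s(a_s,x)-\theta)^+dx,\qquad\psi(\theta)=1+\frac{\theta\ln\theta}{1-\theta}.$$
Since $\tilde q_s\le1$, each $Z_s$ is nonincreasing in $\theta$ and lies in $[0,\eta]$. By (8) and $D\ge1$, we have $\sum_sE[Z_s(\theta)]\le\psi(\theta)$. The function $\psi$ decreases continuously from 1 to 0.

Call the state *regular* if $\sum_sZ_s(\theta)\le\psi(\theta)+3\epsilon$ for all $\theta$. Let $\theta_i$ be the $\lceil1/\epsilon\rceil$ points with $\psi(\theta_i)=1-i\epsilon>0$, $i\ge0$. If the state is not regular, monotonicity gives an $i$ such that, for every $s$,
$$\sum_{s'\ne s}Z_{s'}(\theta_i)>\psi(\theta_i)+\epsilon .$$
This sum is independent of the chain of $s$, and its variance is at most $\eta$. Apply Bernstein's inequality. Given the whole marked path of $s$, the state at any time is irregular with probability at most
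$$\zeta=\lceil1/\epsilon\rceil e^{-1/(3\epsilon)}=O(\epsilon^2).$$

In a regular state, take thresholds with $\sum_sx_s=t>0$ and put $\theta=e^{-t}$. Then
$$\sum_s\int_0^{x_s}\tilde q_s(a_s,x)\,dx\le\theta t+(1-\theta)(\psi(\theta)+3\epsilon)=(1+3\epsilon)(1-e^{-t}).$$
By Lemma 1, there is a rule that outputs $(s,x)$ with density $\tilde q_s(a_s,x)/(1+3\epsilon)$, always with $X_s\le x$, and otherwise idles.

*Step 3: the policy.* Place the rounds at the points of independent Poisson processes on the clock. *Main* rounds have rate $1+3\epsilon$, and *rescue* rounds for source $s$ have rate $\epsilon p_s$. The total rate $\Lambda$ lies in $[1,1+4\epsilon]$.

- In a regular state, a main round uses the rule of Step 2 and resets the chain of the selected source.
- In an irregular state, main rounds are idle, and resets are simulated at their usual rates with no transfer.
- The moves $a\to a+1$ are always simulated.
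- A rescue round selects its source and leaves the chains unchanged.

The chains thus have exactly the law of Step 1, and they are independent of the rescue rounds. We run this construction in steady state, with round 1 at a typical round epoch. The true ages start from zero and are at most their steady-state versions. Averages per round are averages per unit of clock time divided by $\Lambda$.

A fraction at least $1-\zeta$ of the resets of $s$ with mark at most $x$ are real selections with $X_s\le x$. This proves the bound on $\hat F_s$.

If the last reset of $s$ was not a real selection, use its last rescue round instead. By (9) and $1/p_s\le2b_s$, the mean clock time since the last selection of $s$ is at most
$$B_s:=b_s+\frac1\eta+\frac\zeta{\epsilon p_s}\le(1+O(\epsilon))\,b_s+\epsilon^{-3}.$$

*Step 4: from clock time to rounds.* Cut the clock interval $[0,t]$ at the selections of $s$. Let piece $i$ have length $I_i$ and contain $\ell_i$ rounds. Then $E\sum_i I_i^2\le2tB_s$. The cuts are stopping times, so orthogonality of martingale increments gives $E\sum_i(\ell_i-\Lambda I_i)^2=\Lambda t$.

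The sampled ages in these rounds, counted from time 0, sum to at most $\sum_i(\ell_i^2+3\ell_i)/2$. Apply Minkowski's inequality, divide by $\Lambda t$ and let $t\to\infty$:
$$\bar b_s\le\big(\sqrt{\Lambda B_s}+\sqrt{1/2}\big)^2+\tfrac32\le(1+\epsilon)\Lambda B_s+O(1/\epsilon).\qquad\blacksquare$$

**Proof of Theorem 4.** On the set of rules, $\tau$ is continuous and bounded away from zero, and $A$ is lower semicontinuous. So $\Pi$ is attained.

a) Take a policy with $\bar a<\infty$ and horizons along which $\bar a_K\to\bar a$. The hypothesis on the round lengths gives
$$E\big[\delta+\kappa(X/W_k)^{1/\alpha}1_{\{\text{not idle}\}}\mid\mathcal F_k\big]\le\delta+(\bar\tau W_k-\delta)\,W_k^{-1/\alpha}.$$
Since $\alpha\ge1$ and $\delta\ge0$, the right side is concave in $W_k$. It equals $\bar\tau$ at $W_k=1$. By Jensen's inequality and Lemma 3(i), the rule of that lemma has Weibull mean length $\tau\le\bar\tau$. By Lemma 3(ii),
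$$\frac\tau S\sum_j\frac j{Y_j+S/K}\le\Big(1+\frac1S\Big)\bar a_K .$$
A weak-\* limit of these rules gives $\Pi\le(1+1/S)\,\bar a$.

b) Take a minimizing rule and write $\rho=Y_S$. Permuting the positions in a rule preserves $\tau$ and permutes the $y_j$. Hence $y_1\ge\dots\ge y_S$. So $r_j=j/Y_j$ is nondecreasing and at most $S/\rho$. Also $A\ge(S+1)/(2\rho)$.

Differentiate $\tau A$ along segments of rules, as in the proof of Theorem 2. The rule almost surely selects an option that minimizes its length minus its bonus, where
$$\beta_j=\frac\tau{SA}\sum_{i\ge j}\frac i{Y_i^2},\qquad\beta_{\rm idle}=0 .$$
Therefore $T\le T_0+\beta_J$, where $T_0$ is the shortest length available in the round. The variable $T_0$ is constant or shifted Weibull with shape at least one. Its coefficient of variation is at most one, so $E[T_0^2]\le2E[T_0]^2\le2\tau^2$.

Expanding the square and using $P(J\le i)=Y_i$,
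$$E[\beta_J^2]\le\frac{2\tau^2}{(SA)^2}\sum_l\frac l{Y_l^2}\sum_{i\le l}r_i\le\frac{2\tau^2}{(SA)^2}\sum_lr_l^3\le\frac{2\tau^2S}{A\rho^2}\le\frac{4\tau^2}\rho .$$
Hence $E[T^2]\le(2+\sqrt2)^2\tau^2/\rho\le12\tau^2/\rho$. By (1) and part a),
$$\bar a\le\Pi+\frac{6\tau}\rho\le\Pi\,\frac{S+13}{S+1}\le\Big(1+\frac{13}S\Big)\bar a^*.\qquad\blacksquare$$

**Proof of Theorem 5.** *Step 1: positions and intervals.* Let $Y$ be a concave distribution function on $[0,S]$ with $Y(0)=0$, and let $U$ have law $Y$. Put $L=\int_U^Sdu/Y(u)$. Fubini's theorem and a change of variables give
$$E[L]=S,\qquad E[L^2]=2\int_0^S\frac{u\,du}{Y(u)},\qquad \mathrm{Ent}(L)=\mathrm{Ent}(U)+1.\tag{10}$$
Here $\mathrm{Ent}$ is differential entropy, and the last identity uses $E[-\ln Y(U)]=1$.

*Step 2: upper bound.* Fix $z_0>0$, and let $Z$ be a standard normal variable conditioned on $|Z|\le z_0$. Its hazard rate $\lambda(z)$ is increasing and is $O(1/(z_0-z))$. Put $v=d_S/2$, $\sigma=S\sqrt v$ and $L=S+\sigma Z$, which is positive for large $S$. Define $Y$ by
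$$Y\big(E(L-x)^+\big)=P(L>x),\qquad x\ge0.$$
Then $Y'=\lambda(z)/\sigma$ at $u=\sigma E(Z-z)^+$, and $Y=1$ beyond $\sigma z_0$. So $Y$ is concave, and it corresponds to $L$ as in Step 1.

Let $y_j=Y(j)-Y(j-1)$, and use the rule that selects the position minimizing $X_j/y_j$. Position $j$ is selected with probability $y_j$. The selected channel is $X=y_J\mathcal E$, where $\mathcal E$ is a standard exponential independent of $J$. By Lemma 2 and (10),
$$A\le\frac{S(1+v)}2+\frac12 .$$

Put $\Delta=\ln(SX)$. Jensen's inequality gives $-\sum_j y_j\ln y_j\ge\mathrm{Ent}(U)$. Since $E[\ln\mathcal E]=-\gamma$, (10) yields
$$E[\Delta]\le1-\gamma-\tfrac12\ln v-\mathrm{Ent}(Z).$$

Next, $E[(\sigma y_J)^{-1}]\le z_0+1$, and Jensen's inequality gives $E[(\sigma y_J)^{1/2}]\le E[\lambda(Z)^{1/2}]<\infty$. These bounds imply
$$E[\Delta^2]=O((\ln\ln S)^2),\qquad\max_jy_j=O(\sigma^{-1/3})=o(S^{-0.3}).$$

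Since $g\ge e^{-X}$, we have $f(g)=O(e^X)$. The event $X>S^{-1/4}$ has probability at most $e^{-S^{0.05}}$ for large $S$, and it contributes $o(d_S)$ to the moments used below.

Off this event, $g\ge-\ln X=\ln S-\Delta\ge\frac14\ln S$. On that range $f''=O(d_S/\ln S)$. Taylor's formula gives
$$\tau\le1+f_S+d_S\big(E[\Delta]+o(1)\big),\qquad E[T^2]=O(1).$$
By (1),
$$\bar a\le\frac S2\Big[1+f_S+d_S\Big(\frac32-\gamma-\frac12\ln\frac{d_S}2-\mathrm{Ent}(Z)+o(1)\Big)\Big].$$
As $z_0\to\infty$, $\mathrm{Ent}(Z)\to\frac12\ln(2\pi e)$. This proves the upper bound.

*Step 3: a Weibull minorant.* Put $\alpha=f_S/d_S\sim\ln S\,\ln\ln S$ and $x_0=1/\ln S$. We claim that for large $S$ and all $x>0$,
$$f\big(-\ln(1-e^{-x})\big)\ge f_S\,\big((1-x_0)Sx\big)^{1/\alpha}.\tag{11}$$

The function $\ln f$ is convex. Its tangent at $\ln S$ shows that the left side is at least $f_S(S(1-e^{-x}))^{1/\alpha}$. This proves (11) for $x\le x_0$.

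For $x_0<x\le S$, the left side is at least $f(\ln(2\ln S))\ge2f_S$, while $(Sx)^{1/\alpha}\le S^{2/\alpha}\to1$. For $x>S$, the left side is at least $(C/\nu)(e^x-1)\ge f_Sx^2$. This proves the claim.

Theorem 4a now applies with $\delta=1$, and gives $\bar a^*\ge\frac S{S+1}\Pi$ for the Weibull lengths defined by (11).

*Step 4: lower bound on $\Pi$.* Take a minimizing rule. As before, its $y_j$ are nonincreasing. Put $\rho=Y_S$. Since $\tau\ge1$, we have $\Pi\ge S/(2\rho)$. Steps 2 and 3 then force $\rho\to1$.

Let $\hat y_j=y_j/\rho$, and let $\hat Y$ be the piecewise linear interpolation of their partial sums. Now define $v$ by
$$\int_0^S\frac{u\,du}{\hat Y(u)}=\frac{S^2(1+v)}2 .$$
Concavity of $\hat Y$ gives $0<v\le1$ and $\rho A\ge S(1+v)/2$. By (10), the corresponding $L$ has variance $vS^2$. The Gaussian law maximizes entropy for a given variance, so
$$-\sum_j\hat y_j\ln\hat y_j\le\ln S+\tfrac12\ln(2\pi ev)-1 .$$

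The selected channel satisfies $X\ge\hat y_J\mathcal E$, where $\mathcal E=\min_jX_j/\hat y_j$ is a standard exponential. Since $\rho\to1$, we have $E[\ln\mathcal E\mid\text{not idle}]\to-\gamma$. Therefore
$$E[\ln(SX)\mid\text{not idle}]\ge\Phi(v)-o(1),\qquad\Phi(v):=1-\gamma-\tfrac12\ln(2\pi ev)\ge-1 .$$

Using $e^z\ge1+z$ in the Weibull length, we get $\tau/\rho\ge1+f_S+d_S(\Phi(v)-o(1))$. Multiplying by the bound on $\rho A$,
$$\Pi\ge\frac S2\Big[1+f_S+(1-2d_S)\,v+d_S\big(\Phi(v)-o(1)\big)\Big].$$
The function $(1-2d_S)v+d_S\Phi(v)$ is smallest at $v=d_S/(2-4d_S)$, where it equals
$$d_S\Big(\frac12\ln\frac1{\pi d_S}+1-\gamma+o(1)\Big).$$
Since $1/S=o(d_S)$, this matches the upper bound. ∎
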